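# A Square-Root Law for Guaranteed Source Extraction by Partial Jacobi Sweeps With Kurtosis Sign Priors

Claude

*Autonomous unpublished manuscript*

***Abstract*—When only one of $n$ sources has positive kurtosis, it has been proposed to extract it by maximizing the kurtosis sign priors contrast over the $n-1$ signal pairs that contain the first output. This letter asks when that procedure is guaranteed to work, for real noiseless whitened mixtures and exact cumulants. The answer depends on $\eta=\sum_{l\ge2}\sqrt{|\kappa_l|/\kappa_1}$, where $\kappa_1$ is the target kurtosis and the $\kappa_l$ are those of the interferers. If $\eta$ plus its largest term is at most one, the target is extracted from every mixture at a geometric rate. If $\eta$ exceeds one by a fixed margin, the interferer kurtoses are within a fixed factor of each other, and $n$ is large, then the cyclic iteration converges, on an open set of mixtures, to an output almost free of the target. For interferers of equal kurtosis, the critical kurtosis ratio is thus asymptotic to $n^2$. For such interferers and ratios up to a small multiple of $n$, traps exist that no reordering within the sweeps can remove.**

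***Index Terms*—Blind source extraction, contrast functions, Gauss–Seidel iteration, independent component analysis, Jacobi algorithms, kurtosis, pole placement.**

## I. Introduction

Independent component analysis (ICA) is often carried out by Jacobi iterations, which maximize a contrast over one pair of whitened signals at a time [1]. A complete sweep over $n$ signals takes $n(n-1)/2$ rotations. When a single source is wanted, it is natural to try to skip most of them.

Zarzoso, Phlypo, and Comon [2] introduced the kurtosis sign priors (KSP) contrast and proved that its global maximizers sort the sources by kurtosis sign. For a source whose sign differs from all the others, they proposed to rotate only the pairs $(1,j)$, and stated that the first output then converges to that source. The statement was supported by simulations, and the contrast has been applied to atrial activity extraction [3].

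The statement does not follow from the contrast property, because the contrast also depends on the rotations that are skipped. Nor is it covered by the convergence theory of Jacobi methods [4]–[6], where the admissible pairs account for the whole gradient. That theory includes the case in which only the first output is scored, as well as an example of a cyclic iteration converging to a saddle point [7, Remark 6.5]. Results excluding spurious local maxima, for one output [8] or for $n$ sources of equal kurtosis [9], do not apply either. The traps found below are not local maxima.

The present letter gives a condition under which partial sweeps succeed from every mixture. It then shows that this condition is asymptotically sharp for interferers of comparable kurtosis, even if a null set of mixtures is discarded. To the best of our knowledge, neither a convergence guarantee nor a counterexample was previously available for this procedure. The main step is to view one rotation of the sweep as a feedback controller acting on the others, so that the classical idea of pole placement [10] turns an unstable fixed point into an attracting one.

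## II. Partial Sweeps and the Square-Root Law

After whitening, the observation is $\mathbf z=\mathbf Q\mathbf s$, where $\mathbf Q$ is orthogonal and $\mathbf s\in\mathbb R^n$ contains independent standardized sources. The *target* $s_1$ has kurtosis $\kappa_1>0$. The *interferers* have kurtoses $\kappa_l<0$, $2\le l\le n$. The opposite sign pattern is symmetric, and cumulants are taken to be exact.

The separator output is $\mathbf y=\mathbf G\mathbf s$, where $\mathbf G$ is orthogonal with rows $\mathbf g_i$, and initially $\mathbf G=\mathbf Q$. Let

$$T(\mathbf a,\mathbf b,\mathbf c,\mathbf d)=\sum_l\kappa_la_lb_lc_ld_l .$$

Repeated arguments are written as powers, and $T(\mathbf g)=T(\mathbf g^4)$. Output $i$ has kurtosis $\mu_i=T(\mathbf g_i)$, and the KSP contrast is $\Psi=\mu_1-\sum_{j\ge2}\mu_j$.

*Step $j$* replaces $(\mathbf g_1,\mathbf g_j)$ by $(\mathbf g_1\cos\theta+\mathbf g_j\sin\theta,\ \mathbf g_j\cos\theta-\mathbf g_1\sin\theta)$. This turns $\mu_1-\mu_j$ into

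$$(\mu_1-\mu_j)\cos2\theta+2F_j\sin2\theta,\qquad F_j=T(\mathbf g_1^3,\mathbf g_j)+T(\mathbf g_j^3,\mathbf g_1). \tag{1}$$

The angle $\theta\in(-\pi/2,\pi/2]$ is chosen to maximize (1), with $\theta=0$ if (1) vanishes identically. A *sweep* performs each step $j=2,\dots,n$ once. The iteration is *cyclic* if the steps always come in increasing order.

As in [2], performance is measured by the interference-to-signal ratio $\mathrm{ISR}=1-G_{11}^2$. Define

$$\eta=\sum_{l\ge2}\sqrt{|\kappa_l|/\kappa_1},\qquad \sigma=\max_{l\ge2}\sqrt{|\kappa_l|/\kappa_1}. \tag{2}$$

All proofs are deferred to the Appendix.

*Proposition 1:* For every $\mathbf Q$ and every ordering of the steps within each sweep, $\mathrm{ISR}\le\eta$ from the end of the first sweep onward. If $\eta+\sigma\le1$, then after $k\ge1$ sweeps

$$\mathrm{ISR}\le\eta^{k}\left(\frac{\sigma}{1-\eta}\right)^{3(k-1)}\le\eta^k. \tag{3}$$

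*Remark:* The result extends to cumulants of any even order $r\ge4$. The square roots in (2) become powers $2/r$, and the 3 in (3) becomes $r-1$.

We say that the iteration *can be trapped* if, for every $\epsilon>0$, there is a nonempty open set of orthogonal matrices $\mathbf Q$ from which $\mathbf G$ converges while $\mathrm{ISR}>1-\epsilon$ at every step.

*Proposition 2:*

a) Given $\Lambda\ge1$ and $\gamma>0$, there is an $n_0$ such that the cyclic iteration can be trapped whenever $n\ge n_0$, $|\kappa_j|\le\Lambda|\kappa_l|$ for all $j,l\ge2$, and $\eta\ge1+\gamma$.

b) Let all interferers have the same kurtosis, and put $\rho=\kappa_1/|\kappa_2|$. The cyclic iteration can be trapped if $\rho\le n^2-8n^{3/2}$. It can also be trapped if $n\ge19$ and $\rho\le29$.

*Remark:* For fixed $\Lambda$ and $\gamma$ and large $n$, there is an abrupt transition at

$$\sqrt{\kappa_1}=\sum_{l\ge2}\sqrt{|\kappa_l|}. \tag{4}$$

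If $\eta\le1-\gamma$, then $\sigma=O(1/n)$, and two sweeps give $\mathrm{ISR}=O(n^{-3})$ for every mixture. If $\eta\ge1+\gamma$, no number of cyclic sweeps helps on a set of mixtures of positive measure.

For equal interferers, $\eta+\sigma=n/\sqrt\rho$. The ratio above which cyclic extraction is guaranteed therefore lies between $n^2-8n^{3/2}$ and $n^2$, whether the guarantee concerns all mixtures or almost all.

*Remark:* The binary sources simulated in [2] have kurtoses $\pm2$, so that $\rho=1$. For these sources the iteration can be trapped for every $n\ge19$. This does not affect the contrast properties proved in [2]. Nor does it conflict with averages over random mixtures, since the trapping sets may be small.

*Proposition 3:* There is an absolute constant $c_0>0$ with the following property. If all interferers have the same kurtosis and $1+\rho\le c_0n$, then the iteration can be trapped, with the same open sets for all orderings of the steps within the sweeps. The ordering may change from sweep to sweep, and may be random or depend on the data.

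## III. Stability of Rest Points

Call $\mathbf G$ a *rest point* if $F_j=0$ and $\mu_1>\mu_j$ for all $j\ge2$. No step moves a rest point. For $j,k\ge2$ and $j\ne k$, define

$$N_{jj}=\mu_1-\mu_j,\qquad N_{jk}=-3T(\mathbf g_1^2,\mathbf g_j,\mathbf g_k)-T(\mathbf g_j^3,\mathbf g_k). \tag{5}$$

Direct differentiation shows that rotating pair $(1,k)$ changes $F_j$ at rate $-N_{jk}$. Near a rest point, step $k$ thus acts to first order on the vector $\mathbf F$ through

$$\mathbf P_k=\mathbf I-\mathbf N\mathbf e_k\mathbf e_k^T/N_{kk}.$$

With $\mathbf F=\mathbf N\mathbf v$, this is the Gauss–Seidel relaxation of the $k$th equation of $\mathbf N\mathbf v=\mathbf 0$.

A rest point is *stable* if $\mathbf B=\mathbf P_n\cdots\mathbf P_2$ has spectral radius less than one. It is *stable for all orders* if, for some $K$, every product of the $\mathbf P_k$ over $K$ sweeps has norm less than one. Both properties are open conditions on $\mathbf N$, and both imply that $\mathbf N$ is invertible.

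For a square matrix $\mathbf A$, let $\mathbf A(z)$ denote $\mathbf A$ with its strictly upper triangular part multiplied by $z$. The usual Gauss–Seidel splitting gives

$$\det(\mathbf I-z\mathbf B)=\det\mathbf N(z)/\det\mathbf N(0). \tag{6}$$

*Lemma 1:* Let $\mathbf G_*$ be a stable rest point and $V$ a neighborhood of it. From all starting points close enough to $\mathbf G_*$, the cyclic iteration stays in $V$ and converges to a rest point. If $\mathbf G_*$ is stable for all orders, this holds simultaneously for all orderings.

It therefore suffices to find stable rest points with $G_{11}=0$. We split the sources into two groups. The first contains only interferers and carries a rest point of its own, which includes $\mathbf g_1$ and has $\mu_1=\mu$. The remaining rows of $\mathbf G$ form an orthonormal basis $\mathbf h_1,\dots,\mathbf h_{m+1}$ of the coordinate space of the second group.

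Since the supports are disjoint, $F_j=0$ for these rows too, and $\mathbf N$ is block diagonal. Its second block is

$$\big[\mu\delta_{jk}-T(\mathbf h_j^3,\mathbf h_k)\big]_{j,k}=\begin{pmatrix}\mathbf A&\mathbf q\\ \mathbf p^T&d\end{pmatrix}, \tag{7}$$

with $\mathbf A$ of size $m\times m$. Its factor in $\det\mathbf N(z)$ is

$$\chi(z)=d\det\mathbf A(z)-z\,\mathbf p^T\mathbf x(z),\qquad \mathbf x(z)=\operatorname{adj}\big(\mathbf A(z)\big)\,\mathbf q. \tag{8}$$

This block is stable if its diagonal is positive and $\chi$ has no zero in $|z|\le1$. The last step acts as a feedback with gain $\mathbf p/d$. When $d$ is small, a small change of basis can alter this gain substantially.

*Remark:* If the steps maximized $\mu_1$ alone, the analog of $\mathbf N$ would be symmetric. By the Ostrowski–Reich theorem [11], a symmetric matrix with positive diagonal is stable only if it is positive definite. Stable rest points would then be local maxima of the kurtosis. It is the nonsymmetric term $T(\mathbf g_j^3,\mathbf g_k)$ in (5) that makes the traps possible.

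## IV. An Explicit Trap

Let the second group consist of $m$ sources of kurtosis $-1$ and one source of kurtosis $\rho$. Denote their coordinate vectors by $\mathbf e_1,\dots,\mathbf e_m$ and $\mathbf e_0$, and let $\mathbf 1=\mathbf e_1+\dots+\mathbf e_m$. For $|t|<1$ and $\nu=\sqrt{(1-t^2)/m}$, the vectors

$$\mathbf h_j=\mathbf e_j-\frac{1-t}{m}\mathbf 1+\nu\mathbf e_0\quad(j\le m),\qquad \mathbf h_{m+1}=\nu\mathbf 1-t\mathbf e_0 \tag{9}$$

are orthonormal. By symmetry, $\mathbf A=a\mathbf I-c\mathbf 1\mathbf 1^T$, $\mathbf q=q_0\mathbf 1$, and $\mathbf p=p_0\mathbf 1$. Here $p_0=t\nu(\nu^2+\rho t^2)$.

Put $b=a-c+cz$. In each row of $\mathbf A(z)$ but the last, subtract the following row. This leaves $a$ on the diagonal, $-b$ just above it, and zeros elsewhere in those rows. Cramer's rule then yields

$$x_j(z)=q_0a^{j-1}b^{m-j},\qquad \det\mathbf A(z)=a^m-c\sum_{j=1}^ma^{j-1}b^{m-j}. \tag{10}$$

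If $p_0q_0=-cd$, the sum in (8) telescopes and $\chi(z)=d\,b^m$.

Now take ten sources: a target of kurtosis $2$, eight interferers of kurtosis $-2$, and one interferer $s_2$ of kurtosis $-2/21$. Dividing all kurtoses by two does not change the iteration. Let $s_2$ alone form the first group, so that $\mu=-1/21$. Use (9) with $m=8$, $\rho=1$, and $t=-1/3$, that is,

$$\mathbf h_j=\mathbf e_j-\tfrac16\mathbf 1+\tfrac13\mathbf e_0,\qquad \mathbf h_9=\tfrac13(\mathbf 1+\mathbf e_0).$$

From (7),

$$a=\frac{15}{28},\quad c=\frac{35}{324},\quad q_0=\frac{55}{324},\quad p_0=-\frac2{81},\quad d=\frac{22}{567}.$$

The diagonal is positive and $p_0q_0=-cd$. Hence every nonzero eigenvalue of $\mathbf B$ equals $-c/(a-c)=-49/194$, and the rest point is stable.

Near this point, $\{\mathbf F=\mathbf 0\}$ is a manifold of codimension $n-1$, because $\mathbf N$ is invertible. It contains the manifold $\{y_1=s_2\}$, which has the same codimension, so the two coincide locally. Thus, *for all mixtures near this one, the cyclic iteration converges exactly to the interferer $s_2$.*

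*Remark:* The rest points constructed in this letter are not local maxima of $\Psi$. Rotate all rows through an angle $\phi$ in the plane spanned by $\mathbf g_1$ and the target axis, and let $\zeta=\sum_jG_{j1}^4$. The contrast increases by

$$(|\mu_1|+\kappa_1\zeta)(1-\cos^4\phi)+(\kappa_1+|\mu_1|\zeta)\sin^4\phi ,$$

which grows all the way to the target. The sweeps nevertheless fail to follow this path.

*Remark:* Since $\mathbf N$ is invertible, a stable rest point survives small perturbations of the cumulant tensor, by the implicit function theorem. Sufficiently small estimation errors therefore do not remove the traps.

## V. Conclusions

For exact cumulants, partial KSP sweeps extract the target from every mixture when $\eta+\sigma\le1$. For many interferers of comparable kurtosis and cyclic sweeps, the boundary (4) is asymptotically sharp, even for almost-sure extraction. Knowing the kurtosis signs is thus enough to define a contrast, but not enough to justify skipping the rotations among interferers.

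The results are worst-case statements and do not estimate the measure of the trapping sets. The exact threshold under random ordering is also left open. For equal interferers and large $n$, Propositions 1 and 3 place it between a multiple of $n$ and $n^2$.

## Appendix

*Proof of Proposition 1:* We treat any even order $r\ge4$. Scale so that $\kappa_1=1$, and let $\sigma_l=|\kappa_l|^{2/r}$. Set

$$\alpha_i=|G_{i1}|,\qquad \beta_i=\Big(\sum_{l\ge2}|\kappa_l|G_{il}^r\Big)^{1/r},$$

so that $\mu_i=\alpha_i^r-\beta_i^r$.

Just after step $j$ we have $\mu_1\ge\mu_j$, since swapping the two outputs is an admissible rotation up to sign. The derivative in $\theta$ also vanishes:

$$\sum_l\kappa_lG_{1l}G_{jl}(G_{1l}^{r-2}+G_{jl}^{r-2})=0.$$

Isolating $l=1$ and applying Hölder's inequality gives

$$\alpha_1\alpha_j(\alpha_1^{r-2}+\alpha_j^{r-2})\le\sum_{l\ge2}|\kappa_l||G_{1l}G_{jl}|(G_{1l}^{r-2}+G_{jl}^{r-2})\le\beta_1\beta_j(\beta_1^{r-2}+\beta_j^{r-2}). \tag{11}$$

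If $\mu_j>0$, then $\alpha_j>\beta_j$ and $\alpha_1>\beta_1$, contradicting (11). So every step leaves $\mu_j\le0$, whence

$$G_{j1}^2\le\beta_j^2\le\sum_{l\ge2}\sigma_lG_{jl}^2.$$

Row $j$ does not change until the next step $j$. From the end of the first sweep onward, this inequality therefore holds for all $j\ge2$ at once. Summing over $j$, and using that the columns of $\mathbf G$ have unit norm, gives $\mathrm{ISR}\le\eta$.

Now let $\eta+\sigma\le1$, and let $E_k\le\eta$ be the supremum of the ISR from the end of sweep $k$ onward. Consider a step $j$ in sweep $k+1$ or later. Just after it, $\alpha_1^2\ge1-\eta$ and $\sum_{l\ge2}G_{1l}^2\le E_k$. Moreover, $G_{1l}^{r-2}+G_{jl}^{r-2}\le1$. The first inequality of (11) and the Cauchy–Schwarz inequality yield

$$(1-\eta)^{r-1}G_{j1}^2\le E_k\sum_{l\ge2}\kappa_l^2G_{jl}^2.$$

From the end of sweep $k+1$ onward, this holds for all $j\ge2$ at once. Summing over $j$ gives

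$$(1-\eta)^{r-1}E_{k+1}\le E_k\sum_{l\ge2}\sigma_l^r\le E_k\,\eta\,\sigma^{r-1},$$

and (3) follows by induction. ∎

*Proof of Lemma 1:* Evaluate $\mathbf N$ and $\mathbf P_k$ at $\mathbf G_*$. By (1), near $\mathbf G_*$ step $k$ has angle

$$F_k/N_{kk}+O(\|\mathbf G-\mathbf G_*\|\,\|\mathbf F\|).$$

It moves $\mathbf G$ by $O(\|\mathbf F\|)$ and replaces $\mathbf F$ by $\mathbf P_k\mathbf F+O(\|\mathbf G-\mathbf G_*\|\,\|\mathbf F\|)$.

Choose $K$ so that every admissible product over $K$ sweeps has norm at most $1/4$. In a small enough ball inside $V$, any $K$ sweeps then at least halve $\|\mathbf F\|$ and move $\mathbf G$ by at most $C\|\mathbf F\|$, for some constant $C$. The total displacement is at most $2C$ times the initial value of $\|\mathbf F\|$, which tends to zero as the starting point approaches $\mathbf G_*$. By induction, the iterates remain in the ball and converge to a zero of $\mathbf F$. ∎

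Three more lemmas prepare the proof of Proposition 2. The first provides a first group whose output kurtosis can be adjusted.

*Lemma 2:* Let $M\ge8$ be a power of two. There is an $\omega>0$ such that, for any $M+2$ sources with kurtoses in $[-1-\omega,-1]$ and any $\mu$ with $|\mu+1/M|<\omega$, these sources carry a rest point with $\mu_1=\mu$ that is stable for all orders.

*Proof:* First let all kurtoses equal $-1$. Let $\mathbf g_1$ have entries $M^{-1/2}$ on the first $M$ coordinates. Let $\mathbf e,\mathbf e'$ be the two other coordinate vectors.

Complete $\mathbf g_1$ to the Haar basis of the first $M$ coordinates. Each added vector has zero sum, with entries $\pm L^{-1/2}$ on a dyadic interval of length $L$. Its entrywise cube is thus a multiple of itself. Choose Haar vectors $\mathbf w_2,\mathbf w_4,\mathbf w_M$ with nested supports of lengths $2,4,M$. Replace $\mathbf w_M$ by the two rows $(\mathbf w_M\pm\mathbf e)/\sqrt2$, and $\mathbf w_2$ by $\mathbf r_\pm=(\mathbf w_2\pm\mathbf e')/\sqrt2$.

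Then $\mathbf F=\mathbf 0$ and $\mathbf N$ is block diagonal. Each unmodified Haar vector gives a scalar block $1/L-1/M>0$. Each of the two pairs, with $L=M$ or $L=2$, gives a symmetric block whose diagonal and off-diagonal entries are, respectively,

$$\frac14\Big(\frac1L+1\Big)-\frac1M\qquad\text{and}\qquad\frac14\Big(\frac1L-1\Big)+\frac3{2M}.$$

Its eigenvalues are $\frac1{2L}+\frac1{2M}$ on $(1,1)$ and $\frac12-\frac5{2M}$ on $(1,-1)$. Both are positive, so the block is strictly diagonally dominant. Every sweep then contracts the maximum norm of $\mathbf v$ by a fixed factor, and the rest point is stable for all orders.

Next let $\mathbf u$ be either $\mathbf w_2$ or $\mathbf e'$. In the rows above, replace

$$(\mathbf u,\mathbf w_4)\quad\text{by}\quad(\mathbf u\cos t+\mathbf w_4\sin t,\ \mathbf w_4\cos t-\mathbf u\sin t).$$

Along this path, $F_j=-M^{-1/2}\sum_{l\le M}G_{jl}^3$. We have $\sum_l w_{2,l}^2w_{4,l}\ne0$ and $\sum_l w_{4,l}^2w_{2,l}=0$. Hence $\dot{\mathbf F}=d\mathbf F/dt$ at $t=0$ is supported on the rows $\mathbf r_\pm$. There it is a nonzero multiple of $(1,1)$ if $\mathbf u=\mathbf w_2$, and of $(1,-1)$ if $\mathbf u=\mathbf e'$.

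By the implicit function theorem, small rotations of the pairs $(1,j)$ restore $\mathbf F=\mathbf 0$. Their angles depend smoothly on $t$ and on the kurtoses. For kurtoses $-1$, they equal $t\mathbf N^{-1}\dot{\mathbf F}+O(t^2)$. Therefore $\mathbf g_1$ moves by $\xi t\mathbf u+O(t^2)$ for some $\xi\neq0$, and

$$\mu_1=-\frac{1+4\xi^2t^2}{M}+O(t^3)\ \ \text{ if }\mathbf u=\mathbf w_2,\qquad \mu_1=-\frac{1-2\xi^2t^2}{M}+O(t^3)\ \ \text{ if }\mathbf u=\mathbf e'.$$

The two arcs meet at $t=0$. They form a path of rest points, stable for all orders, along which $\mu_1$ takes values on both sides of $-1/M$. This path persists under small changes of the kurtoses, and the intermediate value theorem concludes the proof. ∎

We turn to the second group. Let $S$ be a set of $M$ interferers in it, and put

$$\mu_*=\Big(\sum_{l\in S}\kappa_l^{-1}\Big)^{-1},\qquad f_l=\sqrt{\mu_*/\kappa_l}\ \ (l\in S),\qquad f_l=0\ \ (l\notin S).$$

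Then $\|\mathbf f\|=1$ and $T(\mathbf f^3,\mathbf h)=\mu_*\mathbf f^T\mathbf h$ for every $\mathbf h$. Consider orthonormal bases with $\mathbf h_{m+1}=\mathbf f$, at $\mu=\mu_*$. For these bases, $\mathbf p=\mathbf 0$ and $d=0$. Call such a basis

- *hiding* if $T(\mathbf h_j)<\mu_*$ for all $j\le m$;
- *controllable* if the entries of $\mathbf x(z)$ in (8) form a basis of the polynomials of degree less than $m$.

*Lemma 3:* Suppose that a hiding basis and a controllable basis exist. Then, for every $\mu>\mu_*$ close enough to $\mu_*$, there is an orthonormal basis for which (7) has positive diagonal and $\chi$ is a nonzero constant.

*Proof:* The bases ending in $\mathbf f$ form a copy of the orthogonal group $O(m)$. On it, the determinant of the coefficients of $\mathbf x(z)$ is a polynomial, which only changes sign when one $\mathbf h_j$ does. It is thus not identically zero on either component, and controllable bases are dense. Hiding is an open condition, so some basis has both properties.

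Rotate the pairs $(\mathbf h_{m+1},\mathbf h_k)$ of this basis by small angles $v_k$, and let $\mu$ vary near $\mu_*$. Since $\deg\det\mathbf A(z)<m$, controllability gives a unique smooth $\boldsymbol\pi(\mathbf v,\mu)$ such that

$$z\,\boldsymbol\pi^T\mathbf x(z)=\det\mathbf A(z)-\det\mathbf A(0).$$

If $\mathbf p=d\,\boldsymbol\pi$, then (8) reduces to the constant $d\det\mathbf A(0)$.

The equation $\mathbf p=d\,\boldsymbol\pi$ holds at $(\mathbf v,\mu)=(\mathbf 0,\mu_*)$. Near this point, $d=\mu-\mu_*+O(\|\mathbf v\|^2)$. At the point itself,

$$\frac{\partial p_j}{\partial v_k}=\mu_*\,\mathbf h_j^T(\mathbf I-3\boldsymbol\Pi)\mathbf h_k,$$

where $\boldsymbol\Pi$ projects onto the coordinates in $S$. This matrix is invertible, because $\mathbf f^\perp$ is invariant under $\boldsymbol\Pi$ and $\mathbf I-3\boldsymbol\Pi$ has eigenvalues $1$ and $-2$ only.

The implicit function theorem gives a solution $\mathbf v=O(\mu-\mu_*)$. Hence $d>0$ for small $\mu-\mu_*>0$. The diagonal of $\mathbf A$ stays positive by continuity. ∎

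*Lemma 4:* For each $M\ge8$, there is an $\omega>0$ with the following property. Suppose that the sources in $S$, and one further source $l_0$ of the second group, have kurtoses in $[-1-\omega,-1]$. If no kurtosis in the group equals $0$ or $\mu_*$, then a controllable basis exists.

*Proof:* For the basis (9) with $m=M$, $t=0$, and $\mu=-1/M$, direct computation gives $d=0$ and

$$a=\frac{(M-1)(M-3)}{M^2},\qquad c=\frac{M-3+3/M+\rho}{M^2},\qquad q_0=\frac{(M-1)(M-2)}{M^{5/2}}. \tag{12}$$

These are positive for $\rho\ge-1$. By (10), the $x_j$ then have distinct degrees, so the basis is controllable. The case $\rho=-1$ and continuity prove the lemma when the group is $S\cup\{l_0\}$.

We add the other sources one at a time. The coefficient of $z^{m-1}$ in $\operatorname{adj}\mathbf A(z)$ is the adjugate of the strictly upper part of $\mathbf A$. Its only possibly nonzero entry is in position $(1,m)$ and equals $\pm\prod_jA_{j,j+1}$. Thus only the first entry of $\mathbf x$ can have degree $m-1$, and it does exactly when $q_m\prod_jA_{j,j+1}\ne0$. In particular, this product is nonzero for a controllable basis.

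Given such a basis and a new source of kurtosis $\kappa$, prepend its coordinate vector as $\mathbf h_0$. The new polynomials are $x_0=0$ and $(\mu_*-\kappa)x_j$, $1\le j\le m$. Now rotate $(\mathbf h_0,\mathbf h_1)$ by a small angle $\phi\ne0$.

The last $m$ polynomials still have degree less than $m$, by the previous paragraph, and they remain independent by continuity. Moreover, $A_{01}=\kappa\phi+O(\phi^3)\neq0$, while the other factors of the product stay nonzero. So $x_0$ has degree exactly $m$, and the enlarged basis is controllable. ∎

*Proof of Proposition 2:* Fix a power of two $M\ge8$, and an $\omega$ valid for Lemmas 2 and 4. Suppose that, after a common rescaling, $2M+3$ interferers have kurtoses in $[-1-\omega,-1]$. Use $M+2$ of them as the first group, $M$ as $S$, and one as $l_0$.

Let $R$ contain the other $n-2M-4$ interferers. The second group consists of the target, $S$, $l_0$, and $R$. Define

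$$\Sigma=\sum_{l\in R}\sqrt{|\kappa_l|},\qquad u_l=\big(\sqrt{|\kappa_l|}/\Sigma\big)^{1/2}\quad(l\in R),$$

and extend $\mathbf u$ by zeros to a unit vector. We claim that a hiding basis exists if

$$|\kappa_{l_0}|>4|\mu_*|\qquad\text{and}\qquad|\kappa_l|\Big[(1-u_l^2)^4-\frac{\kappa_1}{\Sigma^2}\Big]>|\mu_*|\quad(l\in R). \tag{13}$$

With $\mathbf e_1$ denoting the target axis, take the following three families of vectors.

1. The vectors $\mathbf e_l+u_l(\mathbf e_1-\mathbf u)$, $l\in R$. They are orthonormal and orthogonal to $\mathbf u$. Their kurtoses are at most $\kappa_1u_l^4-|\kappa_l|(1-u_l^2)^4$, which is less than $\mu_*$ by (13).
2. The two vectors $(\mathbf u\pm\mathbf e_{l_0})/\sqrt2$. Their kurtosis is less than $\kappa_{l_0}/4<\mu_*$.
3. An orthonormal basis of the vectors supported on $S$ and orthogonal to $\mathbf f$. By the Cauchy–Schwarz inequality, a unit vector $\mathbf h$ supported on $S$ has $T(\mathbf h)\le\mu_*$, with equality only if $|h_l|=f_l$ for all $l$. Choose the basis to avoid these finitely many vectors.

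Together with $\mathbf f$, they form a hiding basis, which proves the claim.

Under (13), no kurtosis in the second group equals $\mu_*$, so Lemmas 3 and 4 apply. Also, $|\mu_*+1/M|\le\omega/M<\omega$. Choose $\mu$ slightly above $\mu_*$. Lemma 2 provides a stable first block with $\mu_1=\mu$, and Lemma 3 provides a stable second block. The resulting rest point is stable and has $G_{11}=0$. By Lemma 1, the cyclic iteration can be trapped.

a) Choose $M$ so that $\Lambda/M<\frac14[1-(1+\gamma)^{-2}]$. For large $n$, the pigeonhole principle supplies $2M+3$ interferers whose kurtoses are within a factor $1+\omega$ of each other. We have

$$|\mu_*|\le\frac\Lambda M\min_{l\ge2}|\kappa_l|,\qquad u_l^2\le\frac{\sqrt\Lambda}{|R|},\qquad \frac{\kappa_1}{\Sigma^2}\le(1+\gamma)^{-2}+o(1),$$

where the last term tends to zero uniformly as $n\to\infty$. Hence (13) holds for all $n\ge n_0(\Lambda,\gamma)$.

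b) Scale the interferer kurtoses to $-1$. If $0<\rho\le n^2-8n^{3/2}$, then $n>64$. Choose the power of two $M$ in $[\sqrt n/2,\sqrt n)$, so that $M\ge8$. With $n'=n-2M-4$, condition (13) reduces to

$$\rho<n'^2\big[(1-1/n')^4-1/M\big].$$

The right-hand side is at least

$$n'^2-4n'-\frac{n'^2}{M}\ \ge\ n^2-n\Big(4M+\frac nM\Big)-12n\ \ge\ n^2-5n^{3/2}-12n\ >\ n^2-8n^{3/2}.$$

Finally, let $n\ge19$ and $\rho\le29$. Take $M=8$, ten interferers as the first group, and the target with eight interferers as the second. By (12), the basis (9) with $t=0$ is controllable. It is also hiding, since

$$a-c=\frac{30-3/8-\rho}{64}>0.$$

Lemmas 2 and 3 apply as before. Each remaining interferer is given its own row, which adds a stable scalar block $\mu+1>0$ to $\mathbf N$. ∎

*Proof of Proposition 3:* Let $\varphi(y)=y^2/16-6\epsilon$. Fix $0<\epsilon<1/5$ so small that the first three iterates of $\varphi$ from $1/2$ all exceed $\epsilon$, and set $c_0=\epsilon/32$.

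Let $M$ be the largest power of two with $2M+3\le n$. The hypothesis gives $M\ge n/8$, $M\ge8$, and $1+\rho\le\epsilon M/4$. Scale the interferer kurtoses to $-1$. Use Lemma 2 for the first group and (9) with $m=M$ for the second. Give each remaining interferer its own row.

At $t=0$ and $\mu=-1/M$, (12) yields

$$\lambda:=\frac{Mc}{a}=1+\frac{(1+\rho)M}{(M-1)(M-3)}\in(1,1+\epsilon).$$

As $t\uparrow0$, the product $p_0q_0$ tends to zero from below. Both $a$ and $d$ increase with $\mu$ at unit rate, while $c$, $p_0$, and $q_0$ do not depend on $\mu$. For small $t<0$, we can therefore choose $\mu$ near $-1/M$ such that

$$d>0,\qquad -Mp_0q_0=4\epsilon\,ad,\qquad 1<\lambda<1+\epsilon .$$

The diagonal of (7) is then positive. It remains to show that this block is stable for all orders.

Let $\bar v$ be the mean of $v_1,\dots,v_M$. Let $\tau$ be the value of $\bar v$ when the last equation was most recently relaxed. That relaxation sets $v_{M+1}=-Mp_0\tau/d$. After the first sweep, relaxing equation $j\le M$ consequently gives

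$$v_j=\lambda\bar v-4\epsilon\tau, \tag{14}$$

where $\bar v$ is the mean just after the update.

We claim that if $|\bar v|\le1$ after every step of five consecutive sweeps, then $|\bar v|\le1-\epsilon$ after every step of the fifth.

By (14), a value $v_j$, $j\le M$, set in sweeps 2–5 is within $5\epsilon$ of the mean at that time. Throughout sweeps 3–5, these coordinates therefore satisfy $|v_j|\le1+5\epsilon\le2$, and each step changes $\bar v$ by at most $4/M$.

Suppose that $\bar v\le1-y$, with $0<y\le1/2$, at the start of or during one of sweeps 3–5. For the next $\lfloor yM/8\rfloor$ updates (14) in that sweep, $\bar v\le1-y/2$, and the values set are at most $1-y/2+5\epsilon$. These values remain in place until the sweep ends. Since $1/M\le\epsilon$, it follows that for the rest of the sweep

$$\bar v\le\max\Big\{1-\frac y2,\ 1+5\epsilon-\frac{\lfloor yM/8\rfloor}{M}\,\frac y2\Big\}\le1-\varphi(y). \tag{15}$$

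Now assume that $\bar v>1-\epsilon$ at some time in sweep 5. Then some $v_j$, $j\le M$, set in sweep 4 or 5, exceeds $1-\epsilon$. By (14), it was set with $\tau<1/2$. Hence $\bar v<1/2$ at an earlier time in sweeps 3–5. At most three applications of (15) contradict the assumption. The lower bound follows by changing signs, and the claim is proved.

By homogeneity, the maximum of $|\bar v|$ over a sweep is at most $1-\epsilon$ times its maximum over the four preceding sweeps. Thus $\bar v$ decays geometrically, uniformly over all orderings, and by (14) so does $\mathbf v$. In particular, the block is invertible, so the corresponding products of the $\mathbf P_k$ decay uniformly as well. The rest point is stable for all orders and has $G_{11}=0$. Lemma 1 completes the proof. ∎
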